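# Symbolic Message Passing Algorithms for MLS-kLIN Problem over Finite Fields

Claude

*Autonomous unpublished manuscript*

MLS-$k$LIN problem asks for the solution planted in a random system of perturbed linear equations, each on $k$ of $n$ variables, with equation probability $p$ and perturbation probability $q$. Watanabe showed that for $k=3$, the field GF(2) and constant $q<1/2$, message passing from $\log n$ guessed variables has threshold $p=\Theta(1/(n\ln n))$. We extend his positive result to a trade-off between density, perturbation and time. Fix $k\ge3$ and let $\tau=(np)^{-1/(k-2)}$. Over every finite field $F$, the planted solution can be found exactly (up to complementation for GF(2) and even $k$) with $n^{O(1)}e^{O(q\tau)}$ field operations, provided that $p\ge C\ln n/n^{k-1}$ and that $q$ is below $1-1/\#F$ by a constant. If $n^\alpha\le\tau\le n^{1-\alpha}$ and $q\le n^{-\alpha}$ for a fixed $\alpha>0$, the same time gives a constant-factor approximation of the least number of violated equations when an adversary perturbs a $q$ fraction of them. Over exponentially large fields, the exponent $q\tau$ is optimal up to a constant factor among algorithms that use the right-hand sides only through linear operations and equality tests.

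## 1 Introduction

Consider the following random linear system over a finite field $F$. Each set of $k$ variables carries an equation with probability $p$. The equations agree with a *planted solution*, except that each right-hand side is perturbed with probability $q$. The task is to recover the planted solution. Following Watanabe [Wat11] we call this MLS-$k$LIN problem. It is also known as sparse LPN and, over GF(2), as noisy $k$XOR.

For $k=3$, GF(2) and constant $q<1/2$, Watanabe guesses the values of $\log n$ variables and passes messages from them. He proves that a variant of this algorithm recovers most of the planted solution if $p=c/(n\log n)$ with $c$ large, and that propagation dies out if $c$ is small.

Later work has taken two directions, which we compare by means of
$$\tau=(np)^{-1/(k-2)}.$$
For $m$ equations, $\tau=\Theta(n(n/m)^{1/(k-2)})$. Watanabe's threshold is $\tau=\Theta(\log n)$.

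The first direction is spectral. Over GF(2), about $n^{k/2}$ equations suffice in polynomial time [FPV15]. With fewer equations, time $n^{O(\tau^2/n)}$ suffices over almost the whole range; see [BHLM25] and, without logarithmic losses, [Mao26, SH26]. These bounds do not improve as $q\to0$. The corresponding refutation bounds for larger fields deteriorate with the field size [KM25].

The second direction looks for an unperturbed subsystem and applies Gaussian elimination, as in Prange's decoder [Pra62]. Dao and Jain [DJ24] and Chen, Shu and Zhou [CSZ24] use the equations inside a set of variables. That set needs size at least of order $\tau'=n(n/m)^{1/(k-1)}$, so the exponent of the running time is at least of order $q\tau'$. Bangachev [Ban26], extending Alon and Feige [AF09], reaches the smaller scale $\tau$ for *testing* over GF(2): his test takes polynomial time when $q\tau\le n^{-\varepsilon}$. For finding the solution he allows up to $n$ times more equations.

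We prove three results for each fixed $k\ge3$.

1. *Random perturbation* (Theorem 1). Suppose that $p\ge C\ln n/n^{k-1}$ and that $q$ is below $1-1/\#F$ by a constant. Then the planted solution, or its complement for GF(2) and even $k$, is found in time $n^{O(1)}e^{O(q\tau)}$. The constants do not depend on the field.
2. *Arbitrary right-hand sides* (Theorem 2). Suppose that $n^\alpha\le\tau\le n^{1-\alpha}$ and $q\le n^{-\alpha}$. For almost all left-hand sides, and every right-hand side whose optimal assignment violates at most $qm$ equations, the same time suffices to come within a factor $9k$ of the optimum.
3. *A lower bound* (Theorem 3). If $\#F\ge e^n$, $\tau\le n$ and $q\tau\to\infty$, every algorithm that treats the right-hand sides linearly needs $e^{\Omega(q\tau)}$ equality tests. Our algorithms belong to this class.

For $k=3$ and constant $q$, the first result strengthens Watanabe's in three ways: recovery is exact, every constant $c>0$ is allowed, and the field may be too large for even one value to be guessed. For a comparison with the later work, take GF(2), $k=3$, $m=n^{1.4}$ and $q=n^{-0.5}$. Elimination inside a set of variables has exponent at least of order $n^{0.3}$, and the spectral algorithms have exponent $n^{0.2}\log n$. Ours is $O(n^{0.1})$, even against an adversary. Over GF(2) we improve on the spectral bounds only when $\tau\gg\sqrt n$ and $q\ll(\tau\log n)/n$. For that field and constant $q$ they remain better.

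The idea is to leave the starting variables, or *seeds*, as unknowns and to pass affine forms as messages. Long chains of equations express $\Theta(\tau)$ variables through only $O(\tau/L)$ seeds, where $L\approx\ln(n/\tau)$. From there propagation is so fast that one linear condition on the seeds costs only $O(L)$ equations. Hence only $O(\tau)$ equations need to be unperturbed. Substitution with a few symbolic unknowns is familiar from coding theory [RU01]. Saving a logarithmic factor in the number of seeds by using rare long propagations goes back to [COW10, FKR17].

## 2 Preliminaries

We write $\#S$ for the size of $S$. The integer $k\ge3$ is fixed, and $r=k-1$. Implicit constants depend only on $k$ and on the fixed numbers $\delta$ or $\alpha$ below, never on $F$. "W.h.p." means with probability $1-o(1)$ as $n\to\infty$. Field operations and equality tests have unit cost. Algorithms are randomized and are given $p$ and $q$.

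### 2.1 MLS-kLIN Problem and its Planted Solution Model

Let $\boldsymbol a\in F^n$ be the planted solution. Independently with probability $p$, each $k$-set $S$ of variables carries the equation
$$\sum_{v\in S}c_vx_v=\sum_{v\in S}c_va_v+\xi .$$
The coefficients $c_v$ are uniform in $F\setminus\{0\}$. The perturbation $\xi$ is $0$ with probability $1-q$, and otherwise uniform in $F\setminus\{0\}$. All choices are independent. Let $m$ be the number of equations, and put
$$\rho=1-q\cdot\#F/(\#F-1).$$
For GF(2) and $k=3$ this is the model of [Wat11], with $\rho=1-2q$. There $\boldsymbol a$ is w.h.p. the unique most likely solution when $\rho$ is a positive constant and $p\ge C\ln n/n^2$ [BO09]. For GF(2) and even $k$, the vectors $\boldsymbol a$ and $\boldsymbol a+\mathbf 1$ give the same instance, and we accept either.

Suppose that all variables of an equation except $v$ have values. We call those variables its *legs*. The *message* to $v$ is the value of $x_v$ that satisfies the equation. If the values of the legs are affine forms in some parameters, so is the message.

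A $k$-set is *fresh* if the process under discussion has not inspected it. Choose $M$ distinct equations at random among those on a family $\mathcal S$ of fresh sets. Given that there are enough equations, their supports are a uniform sample without replacement from $\mathcal S$. We may treat them as independent at a cost of $M^2/\#\mathcal S$ in probability.

### 2.2 Basic Properties of Random Equations

A *random $h$-form* on a set $A$ is $f(z)=\sum_{v\in S}c_vz_v$, where $S$ is a uniform $h$-subset of $A$ and the $c_v$ are independent, uniform and nonzero. Always $2\le h\le k$.

Let $\omega(0)=1$, and let $\omega(x)=-1/(\#F-1)$ for $x\ne0$. The *bias* $\beta(z)$ of a vector is the average of $\omega$ over its entries. The value $0$ is called *trivial*, and over GF(2) so is $1$. Let $\operatorname{dist}(z)$ be the minimum, over trivial $g$, of the fraction of entries of $z$ that differ from $g$.

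The following lemmas are proved in Appendix A.

**Lemma 1** *Let $z\in F^A$, let $f$ be a random $h$-form on $A$, and let $\xi$ be an independent perturbation.*

*(1) Put $\gamma=\mathbb E\,\omega(f(z)+\xi)$. Then $\gamma=\rho(\beta(z)^h\pm k^2/\#A)$. The variable $f(z)+\xi$ takes each nonzero value with probability $(1-\gamma)/\#F$, and the value $0$ with probability $\gamma+(1-\gamma)/\#F$.*

*(2) If $\operatorname{dist}(z)\ge\varepsilon$, where $\varepsilon\le1/4$, then $\Pr[f(z)\ne g]\ge3\varepsilon/2-k^2/\#A$ for each trivial $g$.*

**Lemma 2** *For each $\varepsilon\in(0,1/4]$ there is $c>0$ with the following property. Let $\#A\ge1/c$, and let $Z\subseteq F^A$ be a subspace of dimension at most $cN$. Let $f_1,\dots,f_N$ be independent linear forms, each within total variation distance $c$ of a random $h$-form. Then with probability at least $1-2e^{-cN}$, every $z\in Z$ with $\operatorname{dist}(z)\ge\varepsilon$ satisfies $\operatorname{dist}(f_1(z),\dots,f_N(z))\ge\varepsilon$.*

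**Lemma 3** *Suppose that in a distribution on $F$, one value is more probable than every other by at least $\gamma>0$. Then it wins the plurality vote of $M$ independent samples with probability at least $1-2e^{-M\gamma^2/8}$.*

## 3 Message Passing Algorithms

In Sections 3 and 4 we fix $\delta>0$ and assume that $\rho\ge\delta$ and $p\ge C\ln n/n^{k-1}$, where $C$ is a large constant. Put
$$t=\max\{\tau,2\ln n\},\quad R=n/t,\quad L=\ln R,\quad \bar q=\max\{q,(\ln n)/t\},\quad\kappa=-\ln(1-\bar q).$$
Then
$$npt^{k-2}\ge1,\qquad R\to\infty,\qquad L\le t,\qquad\kappa=\Theta(\bar q),\qquad\ln n\le\bar qt\le q\tau+2\ln n.\tag{1}$$

Let $K=64r^r$, and let $\sigma_0$ be a large constant. Choose an integer $J\ge1$ and $\sigma\in[\sigma_0,r\sigma_0)$ with $Kte^{\sigma r^J}=n/100$. Set
$$N_i=\lceil Kte^{\sigma r^i}\rceil\quad(0\le i\le J),\qquad T=N_0 .$$
Thus $t\le T=O(t)$ and $\sigma r^J\le L$. Divide the variables into four nearly equal blocks $V_1,\dots,V_4$.

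**Procedure Core.** This procedure builds a sequence $U=(v_1,\dots,v_T)$ in $V_1$. Give each position $h\ge k$ the cost
$$w_h=\ln\big(16(kT/h)^{k-2}\big)>1 .$$
The total cost is $O(T)$, because $\sum_{h\le T}\ln(T/h)\le T$. Put $L_0=L/(2+2\kappa)$.

Cut the positions into *segments*. Positions $1,\dots,k-1$ are singletons. Each later segment is the longest interval whose positions other than the first, called *links*, have total cost at most $L_0$. If such a segment is not the last, its links and the following position together cost more than $L_0$. So the number of segments is
$$s\le k+O(T/L_0)=O(t/L).$$
Group consecutive segments into *batches*, closing a batch as soon as it has at least $1/\bar q$ links. There are $H\le\bar qT+1$ batches, each with at most $1/\bar q+L_0$ links.

A segment is built as follows. Its first position receives the first unused variable of $V_1$, which is a seed. At a link $h$, inspect all $k$-sets consisting of $v_{h-1}$, an unused variable of $V_1$, and $k-2$ of $v_1,\dots,v_{h-2}$. Take the first of these that carries an equation, and let $v_h$ be its unused variable. If there is none, restart the segment. A variable stays used once it has been chosen.

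The input of Core is a vector $\boldsymbol g=(g_1,\dots,g_H)$ of positive integers. It builds batch $j$ exactly $g_j$ times, keeps the last version, and goes on to batch $j+1$. It aborts if more than $n/9$ variables are used.

**Procedure Grow$(U,V')$.** Start from the layer $A_0=U$. For $i=0,\dots,J-1$, let $A_{i+1}$ consist of the first $N_{i+1}$ unused variables of $V'$ that have an equation with all $r$ legs in $A_i$. Each of them chooses one such equation at random as its *parent equation*. The procedure aborts if there are too few such variables.

Figure 1 gives the algorithm, in which $C_1$ is a large constant. A branch is dropped if it aborts or meets an unsolvable system. A variable with too few equations for a vote receives $0$.

> **procedure Alg_kLIN**
>
> **for** each $\boldsymbol g$ with $\prod_jg_j\le ne^{\kappa T}$ **do** {
>
> - (∗1) Run Core. Give the $s$ seeds symbolic values, and pass messages along the links, so that each variable of $U$ gets an affine form.
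> - (∗2) Run Grow$(U,V_2)$ and pass the forms along the parent equations. Choose a *pool* of $N_J$ random equations inside $A_J$.
> - **repeat** $\lceil e^{C_1\bar qt}\rceil$ times:
>   - (∗3) Draw $8s$ pool equations independently, substitute the forms, and solve for the seeds. This assigns values to $U$. Over GF(2), do (∗4) for the complementary values as well.
>   - (∗4) Run Grow$(U,V_3)$ and pass the values along the parent equations. Each variable of $V_4$ takes the plurality of the messages from $\lceil\sqrt R\rceil$ random equations with legs in the last layer. Record this assignment to $V_4$ as a *candidate*.
>
> }
>
> (∗5) Choose $n$ random equations inside $V_4$, and keep the candidate that satisfies the most.
>
> (∗6) Each variable outside $V_4$ takes the plurality of $\lceil64\delta^{-2}\ln n\rceil$ random equations with legs in $V_4$. Then each variable of $V_4$ does the same with legs in $V_1$.

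**Figure 1.** Symbolic message passing for MLS-$k$LIN problem

## 4 Analysis of the Algorithm for Random Perturbation

**Theorem 1** *For each $k\ge3$ and $\delta>0$ there is $C$ such that the following holds for every finite field and every planted solution. If $p\ge C\ln n/n^{k-1}$ and $\rho\ge\delta$, then* **Alg_kLIN** *runs in time $n^{O(1)}e^{O(q\tau)}$ and w.h.p. outputs the planted solution (or its complement, for GF(2) and even $k$).*

For $k=3$ the time is polynomial whenever $p=\Omega(q/(n\ln n))$. This is consistent with the negative result of [Wat11], which concerns a fixed set of $\log n$ starting variables.

For the analysis, mark every perturbed equation. Mark further equations at random, so that each equation is marked independently with probability $\bar q$. Unmarked equations are called *clean*. The marks are independent of the left-hand sides. Until the end of step (∗4) we follow a single branch, and freshness refers to that branch.

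**Lemma 4** *W.h.p. there is a vector $\boldsymbol g$ with $\prod g_j\le ne^{\kappa T}$ for which Core does not abort and keeps only clean equations. It is determined by the equations inside $V_1$ and their marks.*

**Proof.** Consider the run that rebuilds each batch until it is clean, and let $g_j$ be the number of builds of batch $j$. If the run aborts, continue it with dummy links that always succeed and have independent marks.

Each inspected set has exactly one unused variable at the time of its inspection. At a link $h$, both $v_{h-1}$ and the new variable were unused at all earlier inspections. Hence the inspected sets are fresh. There are at least $(n/8)\binom{h-2}{k-2}\ge(n/8)(h/k)^{k-2}$ of them. Since $1-(1-p)^x\ge\frac12\min\{1,px\}$ and $np\ge T^{-(k-2)}$, the link succeeds with conditional probability at least $e^{-w_h}$. So a segment needs at most $e^{L_0}$ starts in expectation.

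Let batch $j$ have $\ell_j$ links. Each build is clean with probability $e^{-\kappa\ell_j}$, whatever the past. The $g_j$ are therefore independent geometric variables, with
$$\mathbb E\prod_jg_j\le e^{\kappa T},\qquad\mathbb E\,g_j\le e^{\kappa/\bar q+\kappa L_0}=O(e^{\kappa L_0}).$$
The expected number of used variables is $O(Te^{(1+\kappa)L_0})=O(t\sqrt R)=o(n)$. Two applications of Markov's inequality finish the proof. □

From now on $\boldsymbol g$ is this vector.

**Lemma 5** *For $V'=V_2$ or $V_3$, w.h.p. Grow$(U,V')$ does not abort. Given the earlier layers and the set $A_{i+1}$, the parent equations of $A_{i+1}$ are independent. Their legs are uniform $r$-subsets of $A_i$, and their coefficients, perturbations and marks have the original distributions.*

**Proof.** Different steps inspect different $k$-sets, because $r\ge2$. The statement about distributions follows by symmetry.

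At least $n/8$ variables of $V'$ remain unused throughout. By (1), $npN_i^r\ge KN_{i+1}/2$. So the number of eligible variables is binomial with mean at least
$$\frac n{16}\min\{1,p(N_i/r)^r\}\ge2N_{i+1}.$$
By the Chernoff bound, the procedure aborts with probability at most $\sum_ie^{-N_{i+1}/4}=o(1)$. □

**Lemma 6** *W.h.p. some repetition of (∗3) produces values that agree with $\boldsymbol a$ on at least $3/4$ of $U$, possibly after complementation over GF(2).*

**Proof.** Regard the pool as layer $J+1$, of size $N_{J+1}=N_J$, whose members have $k$ legs. W.h.p. $A_J$ contains $\Omega(n\ln n)$ equations, so the pool exists. Its members may be treated as independent at a cost of $O(1/n)$.

Let $G_0=U$. Let $G_{i+1}$ be the set of members of layer $i+1$ whose equation is clean and has all its legs in $G_i$. We first bound the sizes of these sets.

Put $\lambda_0=0$ and $\lambda_{i+1}=h\lambda_i+3\kappa$, where $h=r$ for $i<J$ and $h=k$ for $i=J$. Then $\lambda_{i+1}\le6\kappa r^{i+1}$. We claim that w.h.p.
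$$\#G_i\ge e^{-\lambda_i}N_i\qquad(0\le i\le J+1).\tag{2}$$
We take $\sigma_0\ge6\kappa r+1$, so (2) implies $\#G_{i+1}\ge te^{r^i}$.

Assume (2) for $i$. Then $\#G_i\ge t$, and $\kappa t\ge\ln n$. So each member of the next layer belongs to $G_{i+1}$ independently with probability at least
$$e^{-\kappa}\big((\#G_i-k)/N_i\big)^h\ge\theta:=e^{-h\lambda_i-2\kappa}.$$
Note that $e^{-\lambda_{i+1}}=(1-\bar q)\theta$. By Chebyshev's inequality, (2) fails for $i+1$ with probability at most
$$\frac{1-\theta}{\theta N_{i+1}\bar q^2}\le\frac{\lambda_{i+1}e^{\lambda_{i+1}}}{N_{i+1}\bar q^2}=O\Big(\frac{r^ie^{-r^i}}{\bar qt}\Big).$$
The sum over $i$ is $O(1/\ln n)$, which proves (2).

For $z\in F^s$, let $z^{(i)}$ be the vector obtained by evaluating at $z$ the linear parts of the forms on $G_i$. For the pool, use the linear parts of the substituted equations. Condition on the earlier layers and on the set $G_{i+1}$. The entries of $z^{(i+1)}$ are then independent random $h$-forms applied to $z^{(i)}$. The vectors $z^{(i)}$ form a space of dimension at most $s=o(t)$. Apply Lemma 2 to every layer with $\varepsilon=1/4$. The failure probabilities sum to $o(1)$, so w.h.p.
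$$\operatorname{dist}(z^{(0)})\ge1/4\ \Longrightarrow\ \operatorname{dist}(z^{(J+1)})\ge1/4\qquad\text{for all }z\in F^s.\tag{3}$$

Fix an outcome satisfying (2) and (3). All $8s$ draws in (∗3) belong to $G_{J+1}$ with probability at least $e^{-8s\lambda_{J+1}}=e^{-O(\bar qt)}$, since $sr^J=O(t)$. Condition on this event. The draws are independent and uniform in $G_{J+1}$, and the planted seed values solve them.

Consider the homogeneous solution space as the draws are added. While it contains some $z$ with $\operatorname{dist}(z^{(0)})\ge1/4$, the next draw lowers its dimension with probability at least $1/4$, by (3). The expected number of draws until no such $z$ remains is at most $4s$. So with probability at least $1/2$, none remains after $8s$ draws, and then every solution has the required agreement.

Thus one repetition succeeds with probability $e^{-O(\bar qt)}$. For large $C_1$, w.h.p. one of the repetitions succeeds. □

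**Lemma 7** *W.h.p. some candidate agrees with $\boldsymbol a$ on a $1-o(1)$ fraction of $V_4$.*

**Proof.** Take the first assignment provided by Lemma 6. It does not depend on any $k$-set meeting $V_3$. Let $\beta_i$ be the bias of the vector of errors on layer $i$ in (∗4). Then $\beta_0\ge1/2$.

Put $\mu_0=\ln2$ and $\mu_{i+1}=r\mu_i+\ln(4/\delta)$. Then $\mu_i\le r^i\ln(8/\delta)$. We take $\sigma_0\ge8k\ln(8/\delta)$.

Suppose that $\beta_i\ge e^{-\mu_i}$. By Lemmas 1 and 5, $\beta_{i+1}$ is an average of $N_{i+1}$ independent variables in $[-1,1]$, each with mean at least
$$\delta(e^{-r\mu_i}-k^2/N_i)\ge2e^{-\mu_{i+1}}.$$
By Chebyshev's inequality, $\beta_{i+1}<e^{-\mu_{i+1}}$ has probability at most $e^{2\mu_{i+1}}/N_{i+1}$. These probabilities sum to $O(1/t)$. So w.h.p. $\beta_J\ge e^{-\mu_J}\ge R^{-1/(8k)}$.

A variable of $V_4$ has, in expectation, $\Omega(pn^r)=\Omega(R)$ equations with legs in the last layer. It therefore has enough for its vote with probability $1-o(1)$. By Lemma 1, each message favours the correct value by $\gamma\ge(\delta/2)R^{-1/8}$. Since $\sqrt R\,\gamma^2\to\infty$, Lemma 3 shows that the vote is correct with probability $1-o(1)$. Now apply Markov's inequality to the number of wrong variables. □

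**Proof of Theorem 1.** For any $X$, the number of vectors with $\prod g_j\le X$ is at most $\sum_{\boldsymbol g}(X/\prod g_j)^2\le X^22^H$. So both the running time and the number of candidates are $e^{O(\bar qt)}$. By (1) this is $n^{O(1)}e^{O(q\tau)}$. It is also $e^{o(n)}$.

All candidates depend only on $k$-sets with at most one variable in $V_4$. The equations in (∗5) are therefore fresh, and w.h.p. there are enough of them. Apply Lemma 1, Hoeffding's inequality and a union bound. W.h.p. every candidate, with error bias $\beta$ say, satisfies a fraction
$$1/\#F+(1-1/\#F)\rho\beta^k+o(1)$$
of these equations. By Lemma 7, the winner has $\beta^k\ge1-o(1)$. So either $\beta=1-o(1)$, or the field is GF(2), $k$ is even and $\beta=-1+o(1)$. In the second case replace $\boldsymbol a$ by $\boldsymbol a+\mathbf1$.

The first half of (∗6) uses sets with exactly $r$ variables in $V_4$, which are still fresh. For large $C$, each variable has enough equations with probability $1-o(1/n)$. Each message favours the correct value by at least $\delta/2$. By Lemma 3, each vote fails with probability $o(1/n)$. So w.h.p. all variables outside $V_4$ become correct. The same estimate, with the correct values on $V_1$, covers the second half of (∗6). □

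## 5 Analysis of an Algorithm for Arbitrary Right-Hand Sides

An adversary who sees the left-hand sides can perturb exactly the equations that Core would choose. We therefore modify the algorithm so that no equation is chosen too often. In this section we fix $\alpha>0$ and assume
$$n^\alpha\le\tau\le n^{1-\alpha},\qquad q\le n^{-\alpha}.\tag{4}$$
The symbols $\sigma$ and $J$ are defined anew. The expected degree of a variable is $D=p\binom{n-1}{r}=\Omega(n^\alpha)$.

### 5.1 Modification of the Algorithm

We choose constants in this order: $\varepsilon_0=1/(500k^3)$, a large $\sigma$, a small $\varepsilon$, and a large $C_2$. Let $I=\lceil\log_2\ln n\rceil$. Define
$$u_i=\min\{\tau e^{\sigma(r^i+i+2)},\ n^{1-\alpha/(2k)}\}\quad(0\le i\le J),\qquad u_i=2^iu_0\quad(-I\le i<0),$$
where $J$ is the first index at which the second term attains the minimum. Then $J\to\infty$ and $r^J=O(\ln n)$.

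Take disjoint blocks of variables $W_i$, for $-I\le i\le J$, with $\#W_i=\lfloor n/(4(1+|i|)^2)\rfloor$. For $-I<i\le0$ put
$$j_i=\Big\lfloor\frac{\varepsilon\ln n}{1+|i|}\Big\rfloor,\qquad d_i=\frac{\#W_i\,p\,u_{i-1}^{k-2}}{(k-2)!}.$$

An *item* of generation $i$ has a *body* as in the table below. For each occurrence of a leg, it also has a *parent*, which is an item of generation $i-1$ with that leg among its body variables. Legs do not count as body variables. Taking parents repeatedly gives the *tree* of the item. We require that no item occurs twice in this tree.

| generation | body | $\Lambda_i$ | $\nu_i$ |
|---|---|---|---|
| $i=-I$ (seed) | a variable of $W_{-I}$ | $\#W_{-I}$ | $u_{-I}$ |
| $-I<i\le0$ (path) | distinct $v_0,\dots,v_{j_i}\in W_i$ and $j_i$ equations, the $l$th on $v_{l-1},v_l$ and $k-2$ legs in $W_{i-1}$ | $\#W_i\,d_i^{j_i}$ | $u_i/(j_i+1)$ |
| $1\le i\le J$ (layer) | $v\in W_i$ and an equation on $v$ and $r$ legs in $W_{i-1}$ | $\#W_i\,pu_{i-1}^r/r!$ | $u_i$ |
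| $i=J+1$ (check) | an equation on $k$ legs in $W_J$ | $pu_J^k/k!$ | $C_2\tau/\ln n$ |

Each item of generation $i$ has an independent coin, which shows heads with probability $\pi_i=\nu_i/\Lambda_i$. An item is *available* if all its parents are selected. It is *selected* if it is available and its coin shows heads. Thus $\Lambda_i$ and $\nu_i$ are the intended numbers of available and selected items.

We record some properties of the parameters. For $0\le i<J$,
$$\Lambda_{i+1}\ge\frac{\tau(u_i/\tau)^r}{5(i+2)^2r!}\ge\frac{e^{\sigma(i+1)}u_{i+1}}{5(i+2)^2r!}\ge u_{i+1},$$
so $\pi_{i+1}\le1$. For seeds and checks, $\pi_i=o(1)$. For paths, $d_i=O(1)$ and $|\ln d_i|=O(1+|i|)$. If $\varepsilon$ is small, both $d_i^{-j_i}$ and $(2+2d_i)^{j_i}$ are therefore at most $n^{\alpha/4}$, which gives
$$\pi_i(j_i+1)^2(2+2d_i)^{j_i}\le n^{-\alpha/2+o(1)}.\tag{5}$$
Also $\nu_i\ge n^{\alpha-o(1)}$ for all $i$, and $\sum_{i\le0}\nu_i=O(\tau/\ln n)$. There are $O(\ln\ln n)$ generations, so every tree has size $n^{o(1)}$.

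One *trial* consists of four steps. Ties and other arbitrary choices follow fixed rules.

1. Generate the available items, generation by generation, and toss their coins. Paths are found by depth-first search. Give up if more than $n^{k+1}$ complete or partial items arise.
2. Give the first variable of each selected seed or path item its own parameter. Pass affine forms through the selected items, each leg taking its form from its parent. Solve the selected checks for the parameters. This gives values to the body variables of generation $J$; if a variable gets several, keep one. Over GF(2), continue with the complementary values as well.
3. Each variable outside $W_J$ takes the plurality of the messages from all equations whose legs are variables of $W_J$ with values. Any variable still without a value receives $0$.
4. Perform $\lceil\log_2n\rceil+1$ parallel rounds in which every variable takes the plurality of the messages from all its equations.

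A trial takes polynomial time. Algorithm **AlgA_kLIN** runs $\lceil ne^{C_3q\tau}\rceil$ independent trials, where $C_3$ is a large constant. It outputs the assignment that violates the fewest equations.

**Theorem 2** *Fix $k\ge3$ and $\alpha>0$, and assume (4). Over any finite field, w.h.p. the random left-hand sides have the following property. For every choice of right-hand sides whose optimal assignment violates $\mathrm{opt}\le qm$ equations,* **AlgA_kLIN** *outputs, with probability $1-o(1)$, an assignment violating at most $9k\cdot\mathrm{opt}$ equations. Its running time is $n^{O(1)}e^{O(q\tau)}$.*

### 5.2 Analysis of AlgA_kLIN

For $i>-I$, let $E_i$ be the set of equations whose supports have the block pattern of generation $i$. These patterns are disjoint. W.h.p. the left-hand sides satisfy the following conditions.

- **(H1)** Each variable in a block used by $E_i$ lies in $1\pm n^{-\alpha/3}$ times the expected number of equations of $E_i$. All total degrees are $(1+o(1))D$.
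- **(H2)** For every set $X$ of at most $n/(72k^2)$ variables, at most $D\#X/(12k)$ equations have two or more variables in $X$.

Condition (H1) follows from the Chernoff bound, since all the expectations are at least $n^{\alpha-o(1)}$. It implies $\#E_i=\Omega(m/(1+|i|)^{2k})$. In (H2) the expected number is at most $kD(\#X)^2/n$, which is at most a sixth of the threshold. So a given $X$ fails with probability at most $2^{-D\#X/(12k)}$, and a union bound applies.

**Lemma 8** *Fix left-hand sides satisfying (H1). The expected number of selected items of generation $i$ is at most $(1+o(1))\nu_i$. Suppose that their trees have $h$ positions for equations of $E_{i'}$, and let $e\in E_{i'}$. Then the expected number of these selected items whose tree contains $e$ is at most $(1+o(1))h\nu_i/\#E_{i'}$.*

**Proof.** Define the weight of a tree as the product of the coin probabilities over its nodes. For an item, the weight is the probability of being selected. For an upper bound we also allow trees with repeated variables, equations or items.

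We claim that the trees of generation $i$ have total weight about $\nu_i$. We also claim that those containing a given body variable, counted with multiplicity, have total weight about $u_i/\#W_i$. This is clear for seeds. For the induction step, count the bodies by (H1), and multiply by $u_{i-1}/\#W_{i-1}$ for each leg. The result is about $\Lambda_i$, and the factor $\pi_i$ turns it into $\nu_i$. By (H1), each body position is nearly uniform in $W_i$. Each generation multiplies the relative error by $O(\ln n)$, so the error stays below $n^{-\alpha/3+o(1)}$.

For the second statement, order the legs of each equation in all possible ways. This counts every tree equally often. Fix also the position that each leg occupies in the body of its parent. We are then counting homomorphic images of a fixed hypertree with $n^{o(1)}$ edges.

Start by placing an equation at a prescribed position. Each further edge is attached at one variable. By (H1), its number of choices is the same up to a factor $1\pm n^{-\alpha/3}$, whatever the earlier choices. So every equation of $E_{i'}$ occupies that position in a $(1+o(1))/\#E_{i'}$ fraction of the images. Sum over the $h$ positions and over the hypertrees. □

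Let $\widehat U$ be the set of body variables of the selected items of generation $J$. A *voting equation* has $r$ variables in $\widehat U$ and one outside $W_J$. Put $\Delta=pu_J^r/r!$, so that $\Delta=\Omega(Dn^{-\alpha/2})$.

**Lemma 9** *W.h.p. over the left-hand sides and the coins, the following hold.*

*(1) The trial does not give up, and it selects $(1+o(1))u_J$ items of generation $J$.*

*(2) There are a family $\mathcal R_J$ of $(1+o(1))u_J$ selected items of generation $J$ with distinct body variables, and a family $\mathcal R_{J+1}$ of $(1+o(1))\nu_{J+1}$ selected checks, with the following property. If the linear parts of the forms of $\mathcal R_J$, evaluated at a parameter vector $z$, have $\operatorname{dist}\ge\varepsilon_0$, then at least an $\varepsilon_0$ fraction of $\mathcal R_{J+1}$ have nonzero linear part at $z$.*

*(3) Each variable outside $W_J$ lies in $(1+o(1))\Delta$ voting equations. Each variable of $\widehat U$ lies in at most $(1+o(1))rn\Delta/u_J$ of them.*

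**Proof.** We analyse the selection without the limit in step 1, and check the limit at the end. Call two items of the same generation *related* if their trees share an item. In particular, an item is related to itself. Put
$$\eta_i=n^{-\alpha/(4k)}(\ln n)^{4(i+I)}=n^{-\alpha/(4k)+o(1)}.$$
We construct families $\mathcal R_i$ of selected items, for $-I\le i\le J$, with these properties:

- their body variables are disjoint, and their parents lie in $\mathcal R_{i-1}$;
- $\#\mathcal R_i=(1\pm\eta_i)\nu_i$;
- at most an $\eta_i$ fraction of the ordered pairs in $\mathcal R_i$ are related.

For $i=-I$, take all selected seeds. Given $\mathcal R_{i-1}$, the $k$-sets of generation $i$ are fresh. Consider all possible bodies whose legs lie in pairwise unrelated members of $\mathcal R_{i-1}$. Each of them determines its parents. Let $X$ count those whose equations are present and whose coin shows heads. A body has $O(\ln n)$ legs, so
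$$\mathbb EX=(1\pm O(\eta_{i-1}\ln^2n))\nu_i.$$

Condition on one body being counted. We claim that the expected number of other counted bodies sharing a body variable with it is at most $n^{-\alpha/(2k)+o(1)}$. For a layer, the number is at most $2\nu_i/\#W_i$. For a path, choose the positions of a shared variable and extend the other path in both directions. Each step uses either one of at most two equations of the given path, or another equation, for which there are at most $2d_i$ choices in expectation. The claim then follows from (5).

Bodies with disjoint body variables are counted independently, so $\operatorname{Var}X\le2\,\mathbb EX$. Let $\mathcal R_i$ consist of the counted items that share no body variable with another. By the inequalities of Chebyshev and Markov, its size is as required except with probability $n^{-\Omega(1)}$.

Two distinct members are related only if a parent of one is related to a parent of the other. The expected number of such pairs is $O(\eta_{i-1}\ln^2n)\nu_i^2$. So the third property fails with probability $O(1/\ln^2n)$. The failure probabilities over all generations sum to $o(1)$.

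Let $\mathcal R_{J+1}$ be the selected checks whose parents lie in $\mathcal R_J$. All but an $o(1)$ fraction of the $k$-subsets of $\mathcal R_J$ are pairwise unrelated. Each such subset gives a selected check independently with probability $p\pi_{J+1}$. So w.h.p. there are $(1+o(1))\nu_{J+1}$ of these checks. Given their number, they may be treated as independent at a cost of $O(\nu_{J+1}^2/u_J^k)=o(1)$. Each is then within distance $o(1)$ of a random $k$-form on $\mathcal R_J$. The forms of $\mathcal R_J$ involve at most $2\sum_{i\le0}\nu_i$ parameters. For large $C_2$, Lemma 2 gives (2).

Under (H1), the number of selected items of generation $J$ has expectation at most $(1+o(1))u_J$, by Lemma 8. W.h.p. it is at least $(1-o(1))u_J$. Markov's inequality applied to the excess gives the count in (1). The calculation in Lemma 8 also bounds the expected number of available items by $(1+o(1))\Lambda_i=O(n^k)$, and that of partial paths of each length by $O(n^2)$. So w.h.p. the trial does not give up.

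Finally, the supports of the voting equations are fresh given $\widehat U$. Hence (3) follows from the Chernoff bound. □

**Proof of Theorem 2.** The event of Lemma 9 does not involve the right-hand sides. So w.h.p. the left-hand sides satisfy (H1) and (H2), and give that event conditional probability $1-o(1)$. Fix such left-hand sides and any right-hand sides with $\mathrm{opt}\le qm$. Let $\boldsymbol a$ be an optimal assignment, and let $B$ be the set of equations it violates.

Call an item *bad* if its tree contains an equation of $B$, and *good* otherwise. Call it *unsafe* if it is a bad check, or a path whose own body contains an equation of $B$. The *ideal trial* is obtained by changing all unsafe coins to tails. It depends only on the other coins. It selects a subset of the items selected in the real trial, and this subset includes all the good ones. We show that the ideal trial succeeds, and then that the real trial coincides with it often enough.

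*Step 2 of the ideal trial.* By Lemma 8, the expected number of bad selected items of generation $i$ is at most $qn^{o(1)}\nu_i$. So with probability $1-o(1)$, the event of Lemma 9 holds and only an $o(1)$ fraction of $\mathcal R_J$ and of $\mathcal R_{J+1}$ are bad. Assume this.

Let $y^*$ be the parameter values given by $\boldsymbol a$. At $y^*$, the forms of all good items evaluate to $\boldsymbol a$. So $y^*$ solves all checks of the ideal trial. Let $y$ be the solution found. Extend $z=y-y^*$ by zero to the parameters that are absent from the ideal trial. The linear part of every good check in $\mathcal R_{J+1}$ vanishes at $z$. By parts (1) and (2) of Lemma 9, all but $(\varepsilon_0+o(1))u_J$ variables of $\widehat U$ receive their value in $\boldsymbol a$, possibly after complementation over GF(2).

*Step 3 of the ideal trial.* By (4), $\#B=o(n\Delta)$. By Lemma 9(3), at most $(r\varepsilon_0+o(1))n\Delta$ voting equations send a wrong message or no message. A variable outside $W_J$ is wrong only if this happens for at least half of its voting equations. Since $\#W_J=o(n)$, at most $3k\varepsilon_0n\le n/(144k^2)$ variables are wrong after this step.

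*Step 4 of the ideal trial.* Let $X$ and $X'$ be the sets of wrong variables before and after a round, where $\#X\le n/(144k^2)$. We claim that
$$\#X'\le\max\{\#X/2,\ 8k\#B/D\}.\tag{6}$$
Otherwise take $Y\subseteq X'$ whose size is the least integer exceeding the right-hand side. Since $\#B/D=o(n)$, condition (H2) applies to $X\cup Y$. This set has size at most $3\#Y$. For each $v\in Y$, at least half of its equations lie in $B$ or contain another variable of $X$. Counting incidences gives
$$0.45D\,\#Y\le k\#B+k\cdot\frac{3D\,\#Y}{12k}\le\frac38D\,\#Y,$$
a contradiction. By (6), at most $8k\#B/D$ variables are wrong at the end. The resulting assignment violates at most $(1+8k+o(1))\#B\le9k\cdot\mathrm{opt}$ equations.

*Comparison with the real trial.* Let $Q$ be the sum of the coin probabilities of the unsafe items that are available in the ideal trial. Such an item is also available in the real trial, and its own coin is independent of its availability. If it is a check, then it has no unsafe path in its tree, so its tree meets $B$ in $E_1\cup\dots\cup E_{J+1}$. For $1\le i\le J+1$, the tree of a check has at most $kr^{J-i}$ positions in $E_i$. Lemma 8 therefore gives
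$$\mathbb EQ\le O(q)\Big(\sum_{i\le0}u_i(1+|i|)^{2k}+\nu_{J+1}\sum_{i=1}^{J+1}r^{J-i}(1+i)^{2k}\Big)=O(q)\,(u_0+\nu_{J+1}r^J)=O(q\tau).$$

Hence, with probability at least $1/2$ over the coins of the items that are not unsafe, the ideal trial succeeds and $Q=O(q\tau)$. Condition on these coins. Each unsafe coin shows heads with probability at most $1/2$. So all coins counted in $Q$ show tails with probability at least $e^{-2Q}$. In that case the real and ideal trials coincide, by induction on the generation.

Thus one trial succeeds with probability at least $\frac12e^{-O(q\tau)}$. The theorem follows for large $C_3$. □

## 6 Limitation of Linear Algorithms

Write the system as $A\boldsymbol x=\boldsymbol b$. A *linear algorithm* knows $A$ and has unlimited computing power. It learns about $\boldsymbol b$ only through adaptive tests of the form "$\langle\boldsymbol\lambda,\boldsymbol b\rangle=\mu$?". It outputs an affine function of $\boldsymbol b$, which it may choose according to $A$ and the answers.

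Message passing, plurality votes and Gaussian elimination can all be carried out in this way, so both of our algorithms are linear. The proof below combines the dual-distance reasoning used for sparse codes (see, e.g., [ADINZ17]) with the generic-algorithm argument of [Sho97].

**Theorem 3** *For each $k\ge3$ there is $c>0$ with the following property. Suppose that $\tau\to\infty$, $\tau\le n$, $\rho\ge0$ and $\#F>n$, and that the planted solution is uniformly random. Then a linear algorithm making at most $N$ tests finds it with probability at most*
$$(N+1)\big(1/\#F+e^{-cq\tau}\big)+o(1).$$

**Proof.** We first show that w.h.p. any $c\tau$ or fewer rows of $A$ are linearly independent. The expected number of sets of $v$ variables containing at least $v$ equations is at most
$$(en/v)^v(ev^{k-1}p)^v=\big(e^2(v/\tau)^{k-2}\big)^v.$$
For small $c$ and $1\le v\le c\tau$, each term is at most $2^{-v}$, and it tends to $0$ for fixed $v$. So w.h.p. there is no such set with $v\le c\tau$.

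A minimal dependent set of $j\le c\tau$ rows must then cover $v$ variables, where $j<v\le kj$. There are at most $(\#F-1)^j$ choices of multipliers. For each choice, the $v$ columns cancel independently, each with probability at most $1/(\#F-1)$. Since $\#F-1\ge n$, the expected number of these dependent sets is at most
$$\sum_v(en/v)^v(ev^kp/j)^jn^{j-v}\le kj\big(e^2k^k(j/\tau)^{k-2}\big)^j.$$
For small $c$, the sum over $j\le c\tau$ is again $o(1)$.

Fix such a matrix $A$ and the coins of the algorithm. We may assume that every test has $\boldsymbol\lambda\ne0$. Follow the branch on which all answers are "no". Its tests and its output map are fixed.

If $\boldsymbol\lambda^{\mathrm T}A\ne0$, then $\langle\boldsymbol\lambda,\boldsymbol b\rangle$ is uniform, because $\boldsymbol a$ is. Otherwise $\boldsymbol\lambda$ has more than $c\tau$ nonzero entries. A perturbation can be generated by taking a uniform element of $F$ with probability $1-\rho\ge q$, and $0$ otherwise. In both cases, the test answers "yes" with probability at most $1/\#F+e^{-cq\tau}$.

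Let the output on this branch be $P\boldsymbol b+\boldsymbol w$. If $PA$ is not the identity, some coordinate of $P\boldsymbol b+\boldsymbol w-\boldsymbol a$ is uniform, so the output is correct with probability at most $1/\#F$. Otherwise $P$ has $n$ independent columns. Given the perturbations outside these columns, correctness determines the remaining $n$ perturbations. This has probability at most $(1-q)^n\le e^{-cq\tau}$. A union bound over the tests and the output completes the proof. □

Under the assumptions of Theorem 1, and over fields of superpolynomial size, linear algorithms with polynomially many tests therefore succeed when $q\tau=O(\ln n)$ and fail when $q\tau/\ln n\to\infty$. For $k=3$, the threshold for this whole class is $p=\Theta(q/(n\ln n))$. We claim no such lower bound over GF(2).

## Appendix A: Proof of Lemmas

**Proof of Lemma 1.** (1) Let $\chi$ be a nontrivial additive character of $F$. Then $\omega(x)=\mathbb E\chi(cx)$, where $c$ is uniform and nonzero. So for a fixed support $S$,
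$$\mathbb E\,\omega\Big(\sum_{v\in S}c_vz_v+\xi\Big)=\rho\prod_{v\in S}\omega(z_v).$$
Sampling $h$ variables with and without replacement can be coupled so that the samples differ with probability at most $\binom h2/\#A$. This gives the estimate for $\gamma$.

The distribution of $f(z)+\xi$ is invariant under multiplication by nonzero scalars, so all nonzero values are equally likely. By the definition of $\omega$, the probability of $0$ minus the probability of any one nonzero value is $\gamma$. The formulas follow.

(2) Apply (1) without perturbation, and ignore the error term $k^2/\#A$ for the moment. Over GF(2) we have $|\beta|\le1-2\varepsilon$. So each value is missed with probability at least $(1-\beta^2)/2\ge3\varepsilon/2$.

For a larger field, put $\theta=1-1/\#F\ge2/3$. Then $-1/2\le\beta\le1-\varepsilon/\theta$, and $0$ is missed with probability at least $\theta(1-\beta^2)$. This is at least $2\varepsilon-\varepsilon^2/\theta\ge3\varepsilon/2$ if $\beta\ge0$, and at least $1/2$ if $\beta<0$. Restoring the error term proves (2). □

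**Proof of Lemma 2.** We use sample compression [LW86]. Fix a trivial value $g$. For each index set $\mathcal I$ of size at most $cN$, choose, if possible, a vector $z_{\mathcal I}\in Z$ with $\operatorname{dist}(z_{\mathcal I})\ge\varepsilon$ and $f_j(z_{\mathcal I})=g$ for all $j\in\mathcal I$. Make the choice depend only on the forms indexed by $\mathcal I$.

Suppose that some $z\in Z$ with $\operatorname{dist}(z)\ge\varepsilon$ has $f_j(z)=g$ for more than $(1-\varepsilon)N$ indices. Among these forms, restricted to $Z$, choose a basis, and let $\mathcal I$ be its index set. Then $z_{\mathcal I}$ exists. The basis vanishes at $z-z_{\mathcal I}$, so all these forms take the value $g$ at $z_{\mathcal I}$ as well.

Now fix $\mathcal I$ and condition on its forms. For small $c$, at least $0.9N$ forms remain. By Lemma 1(2), each of them misses $g$ at $z_{\mathcal I}$ independently with probability at least $1.4\varepsilon$. By the Chernoff bound, fewer than $\varepsilon N$ misses occur with probability at most $e^{-c'N}$, where $c'>0$ depends only on $\varepsilon$. There are at most $(e/c)^{cN}$ index sets and at most two trivial values. The lemma follows when $c$ is small enough. □

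**Proof of Lemma 3.** Order $F$ arbitrarily. The Dvoretzky–Kiefer–Wolfowitz inequality [Mas90] states that the empirical distribution function of $M$ independent samples differs somewhere from the true one by $x$ or more with probability at most $2e^{-2Mx^2}$. Take $x=\gamma/4$. Outside this event, every empirical frequency differs from its probability by less than $\gamma/2$, so the most probable value wins. □
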